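# The Price of a Nonincreasing Error in Estimation with Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—When linear measurements of a vector in $\mathbb R^r$ have bounded noise, an estimator can guarantee that no new sample increases its Euclidean error. The recursive algorithm of Rangan and Goyal is monotone in this sense, and so are its refinements by further projections. We determine what this guarantee costs, for uniform noise and i.i.d. measurement vectors, as measured by the limit superior of $n^2$ times the mean-square error after $n$ samples. Without the guarantee the optimal value is $\operatorname{tr}\Sigma$, where $\Sigma$ is the limiting normalized error covariance of the Bayes estimator. We construct a monotone estimator that attains $C\sqrt r\,\|\Sigma\|_F$. For centered Gaussian and other elliptical measurement vectors, we prove that no monotone estimator does better than $c\sqrt r\,\|\Sigma\|_F$, whatever its memory and running time. Here $c$ and $C$ are absolute constants. The worst-case price of monotonicity is therefore a factor of order $\sqrt r$. If the estimates must also be consistent with all the data, the worst-case price is of order $r$.**

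***Index Terms*—Consistent reconstruction, dithered quantization, Fejér monotonicity, lower bounds, Poisson hyperplanes.**

## I. INTRODUCTION

Reconstruction from subtractively dithered quantized data leads to the problem of estimating $x\in\mathbb R^r$ from

$$y_k=a_k'x+e_k,\qquad k=0,1,\ldots \tag{1}$$

where the vectors $a_k$ are observed and the errors $e_k$ are independent and uniform on $[-\delta,\delta]$. After $n$ samples, $x$ is known to lie in the *consistent set*

$$\Omega_n=\{z:\ |y_k-a_k'z|\le\delta,\ 0\le k<n\}.$$

Rangan and Goyal [1] proposed projecting the current estimate onto the constraint given by the newest sample. They proved two things about this algorithm. Its error never increases, for any $x$ and any admissible noise. Its squared error also decays almost as fast as $1/n^2$, which they showed to be the best possible order for the mean-square error (MSE).

Their simulations left a large constant-factor gap to the lower bound. Among the remedies they suggested are cycling through the data, using a sliding window, and projecting onto several constraints at once. Each of these keeps the first property. This raises the question of how much of the gap can be closed by *any* estimator whose error never increases.

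We show that a part of the gap that grows with the dimension can be unavoidable. The intuition is as follows. Suppose that one coordinate, with posterior standard deviation $\sigma$, dominates the MSE. The consistent set may extend about $\sqrt r\,\sigma$ along that coordinate. A correction of size $\sigma$ then increases the squared distance to some consistent point by about $\sqrt r\,\sigma^2$. A monotone estimator can make the correction only if it removes that much error elsewhere at the same time. It must therefore have been carrying that much error.

### A. Summary of Contribution

We take the $a_k$ to be i.i.d. and call their law the *design*. The risk of an estimator is $\limsup_n n^2E\|x-\hat x_n\|^2$, with $r$ and the design held fixed. Let $R_{\rm all}$, $R_{\rm mon}$, and $R_{\rm mc}$ be the optimal risks among all estimators, monotone estimators, and estimators that are both monotone and consistent. Under Assumption 1 below, $R_{\rm all}=\operatorname{tr}\Sigma$ for a matrix $\Sigma$ determined by the design and $\delta$. We prove that

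$$R_{\rm mon}\asymp\sqrt r\,\|\Sigma\|_F\quad\text{for every elliptical design,}$$

and that

$$\sup_{\rm designs}\frac{R_{\rm mon}}{R_{\rm all}}\asymp\sqrt r,\qquad\qquad \sup_{\rm designs}\frac{R_{\rm mc}}{R_{\rm all}}\asymp r. \tag{2}$$

Throughout, $\asymp$ hides only absolute constants, and $c,C$ denote positive absolute constants.

Consistency alone costs nothing, since the optimal estimator can be taken consistent. By (2), it can cost a further factor of order $\sqrt r$ once monotonicity is required. Accordingly, the monotone estimator that we construct is inconsistent by design.

The upper bounds rest on a second result. For every design and every direction, the extent of the limiting consistent set is on average at most $C\sqrt r$ times the optimal root-mean-square error in that direction.

### B. Related Work

Consistent reconstruction was developed in [5], [6]. Powell [2] proved that the algorithm of [1] has MSE $O(1/n^2)$. Powell and Whitehouse [3] bounded the error of the worst consistent estimate, obtaining order $r^3\delta^2/n^2$ for the uniform design on the sphere. Yi and Neykov [4] gave finite-sample bounds for consistent estimates under many designs, along with a minimax lower bound. The lower bounds of [1] and [4] apply to all estimators, so they cannot detect a cost of monotonicity. Poisson limits for regression with a discontinuous noise density are known [7], [8], and Proposition 1 below is a result of that type.

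In optimization, the property we study is called Fejér monotonicity [9]. Learning theory studies the different requirement that the *expected* loss be nonincreasing. Bousquet *et al.* [10] showed that classifiers can meet that requirement at little cost. As in their work, our estimator changes its output only after a test on fresh data. We are not aware of an earlier analysis of the statistical cost of pathwise monotonicity in (1).

Our proofs also borrow the leave-one-out count behind the sampling lemma of geometric optimization [11], McDiarmid's comparison of directed and undirected percolation [12], and Milman's proof of Dvoretzky's theorem [13].

## II. PROPOSED ESTIMATOR AND CONVERGENCE PROPERTIES

*Assumption 1:* In (1), the vector $x$ and the sequences $a_k$ and $e_k$ are independent, and

a) the $a_k$ are i.i.d. copies of a vector $a$ with $E\|a\|<\infty$ and $E|a'w|>0$ for all $w\ne0$;

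b) the $e_k$ are i.i.d. and uniform on $[-\delta,\delta]$;

c) $x$ has a continuous density with bounded support.

An *estimator* is a sequence $\hat x_n$ of functions of the first $n$ pairs $(a_k,y_k)$. It may depend on the design and the prior. It is *consistent* if $\hat x_n\in\Omega_n$ for all $n$. It is *monotone* if, for all $n$,

$$\|z-\hat x_{n+1}\|\le\|z-\hat x_n\|\qquad\text{for all }z\in\Omega_{n+1}. \tag{3}$$

Condition (3) says that the error is nonincreasing for every signal and every noise sequence bounded by $\delta$. This is the conclusion of [1, Theorem 1]. We write

$$R(\hat x)=\limsup_{n\to\infty}n^2E\|x-\hat x_n\|^2,$$

and $R_{\rm all}$, $R_{\rm mon}$, $R_{\rm mc}$ are the infima of $R$ over the three classes.

For a convex set $K$, let $h_K(v)=\sup_{w\in K}v'w$, and let $m(K)$ be its centroid when it is bounded. Let $t_1<t_2<\cdots$ be a Poisson process of rate $1/\delta$ on $(0,\infty)$. Let $b_1,b_2,\ldots$ be independent copies of $a$, each multiplied by an independent fair sign. Define

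$$Z=\{w:\ b_j'w\le t_j\text{ for all }j\},\qquad \Sigma=E\,[m(Z)m(Z)']. \tag{4}$$

The polytope $Z$ is the limit in law of $n(\Omega_n-x)$.

*Proposition 1:* Under Assumption 1, $R_{\rm all}=\operatorname{tr}\Sigma$. This value is attained by a consistent estimator that outputs $m(\Omega_n)$ whenever $\operatorname{diam}\Omega_n\le\delta$.

*Proof:* See Appendix A. □

The next result compares what is certain about $v'x$ with what can be estimated about it.

*Theorem 1:* Under Assumption 1, let $N(v)=(32\,r\,v'\Sigma v)^{1/2}$. For every $v\in\mathbb R^r$,

$$E\,h_Z(v)\le N(v),\qquad E\,h_Z(v)^2\le24\,N(v)^2 .$$

*Proof:* See Appendix B. □

The factor $r$ in $N(v)^2$ is of the right order, as the design in Appendix E shows. Convexity alone would give $r^2$.

We now describe the estimator. Put

$$\beta^2=\sqrt r\,\|\Sigma\|_F,$$

and let $q$ be a unit eigenvector for the smallest eigenvalue of $\Sigma$. Start from $\hat x_0=0$. Stage $j=0,1,\ldots$ reads two new blocks of $2^j$ samples each. Let $P_j$ and $T_j$ be the consistent sets of these two blocks. If both have diameter at most $\delta$, form the candidate

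$$p_j=m(P_j)+\big[h_{P_j-m(P_j)}(q)+2^{-j}\beta\big]\,q. \tag{5}$$

At the end of the stage, replace the current estimate $\hat x$ by $p_j$ if

$$\|z-p_j\|\le\|z-\hat x\|\qquad\text{for all }z\in T_j. \tag{6}$$

At all other times the estimate stays where it is. Test (6) is a linear program, and it enforces (3).

The candidate (5) lies outside $P_j$, with a deliberate bias in the best-determined direction. The bias shrinks from one stage to the next, and this decrease pays for the corrections in the other directions.

*Theorem 2:* Under Assumption 1, the estimator (5), (6) is monotone and satisfies

$$R(\hat x)\le C\sqrt r\,\|\Sigma\|_F\le C\sqrt r\,R_{\rm all}.$$

*Proof:* See Appendix C. □

## III. LOWER BOUNDS AND OPTIMALITY

*Assumption 2:* The design is *elliptical*: there is a symmetric positive definite matrix $A$ with $E|a'w|=\|Aw\|$ for all $w$.

This includes every nondegenerate centered Gaussian design and every invertible linear image of the uniform design on the sphere.

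*Theorem 3:* Under Assumptions 1 and 2, $\Sigma=\kappa_r\delta^2rA^{-2}$ with $c\le\kappa_r\le C$, and every monotone estimator satisfies

$$R(\hat x)\ge c\sqrt r\,\|\Sigma\|_F. \tag{7}$$

More generally, let $0\le\epsilon\le1$, and suppose only that for all large $n$

$$\|z-\hat x_{2n}\|^2\le(1+\epsilon)\|z-\hat x_n\|^2\qquad\text{for all }z\in\Omega_{2n}. \tag{8}$$

Then

$$R(\hat x)\ge c\min\Big\{\sqrt r\,\|\Sigma\|_F,\ \frac{\|\Sigma\|_F^2}{\epsilon\,\|\Sigma\|_{\rm op}}\Big\}, \tag{9}$$

where the second term is infinite if $\epsilon=0$.

*Proof:* See Appendix D. □

Theorems 2 and 3 determine $R_{\rm mon}$ to within an absolute constant for every elliptical design. By (9), allowing the squared error to grow by a factor $1+1/\sqrt r$ per doubling of the sample size does not weaken (7), except in its constant.

Our last result concerns estimators that are also consistent.

*Theorem 4:* Under Assumption 1, the estimator that projects $\hat x_n$ onto $\Omega_{n+1}$ is monotone and consistent, and has $R(\hat x)\le Cr\operatorname{tr}\Sigma$. Conversely, for every $r$ there is a design, uniform on $r$ vectors of equal norm, for which every monotone and consistent estimator satisfies

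$$\liminf_{n\to\infty}n^2E\|x-\hat x_n\|^2\ge c\,r\operatorname{tr}\Sigma .$$

*Proof:* See Appendix E. □

## IV. EXAMPLES

Let $a$ be Gaussian with mean zero and covariance $\Gamma$, so that $A^2=(2/\pi)\Gamma$. The Ziv–Zakai bound of [1, Theorem 3] is then $\pi\delta^2\operatorname{tr}\Gamma^{-1}$, while

$$R_{\rm all}\asymp\delta^2r\operatorname{tr}\Gamma^{-1},\qquad R_{\rm mon}\asymp\delta^2r^{3/2}\|\Gamma^{-1}\|_F .$$

The table gives the orders of these quantities for $\delta=1$. In the last row, $a$ consists of first differences of white noise, so the eigenvalues of $\Gamma$ are $4\sin^2(\pi i/(2r+2))$, $1\le i\le r$.

| Covariance $\Gamma$ | Bound of [1] | $R_{\rm all}$ | $R_{\rm mon}$ |
|---|---|---|---|
| $I$ | $r$ | $r^2$ | $r^2$ |
| $\operatorname{diag}(1/r,1,\ldots,1)$ | $r$ | $r^2$ | $r^{5/2}$ |
| tridiagonal $(-1,2,-1)$ | $r^2$ | $r^3$ | $r^{7/2}$ |

Either of the last two rows, together with Theorem 2, proves the first half of (2). Theorem 4 proves the second half.

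The same ratios occur with unit-norm measurement vectors, which satisfy the hypotheses of [1]. To see this, weight the law of $a$ by $\|a\|$ and then normalize the vector. This only multiplies $E|a'w|$ by a constant.

## V. IMPLICATIONS FOR RECURSIVE RECONSTRUCTION

A Euclidean projection onto a closed convex set containing $\Omega_{n+1}$ satisfies (3). So does a relaxed projection with parameter in $[0,2]$, and so does any composition or convex combination of such steps. Theorem 3 therefore covers the cyclic, windowed, and block refinements proposed in [1], however much work they do per sample. In the last two examples, all of them remain a factor $c\sqrt r$ above the optimal risk. Methods that give up monotonicity, such as outputting the center of a bounding ellipsoid, are not covered by (7).

The price comes from anisotropy. For elliptical designs it is of order $\sqrt r\,\|\Sigma\|_F/\operatorname{tr}\Sigma$, which is at most the square root of the condition number of $\Sigma$. For the spherical design simulated in [1], monotonicity thus costs only an absolute constant.

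## VI. CONCLUSION

The two properties established in [1], a nonincreasing error and the optimal rate, are compatible in each fixed dimension. They are not compatible with a dimension-free constant. In the worst case over i.i.d. designs, monotonicity multiplies the optimal asymptotic MSE by order $\sqrt r$, and monotonicity with consistency multiplies it by order $r$.

We have not determined the exact constants, or the order of $R_{\rm mon}$ for each individual nonelliptical design. Also, the estimator of Theorem 2 knows the design and stores blocks of data. Whether a recursion with bounded memory can match it remains open.

## APPENDIX A
## PROOF OF PROPOSITION 1

In all the appendices we scale so that $\delta=1$. We write $w_n=\hat x_n-x$ and $\operatorname{rad}K=\sup_{w\in K}\|w\|$, and $\mathbb B$ is the unit ball.

Put $s_k=1-|e_k|$ and $\tilde b_k=-\operatorname{sgn}(e_k)a_k$. Then $s_k$ is uniform on $[0,1]$ and independent of $\tilde b_k$, which has the law of $b_1$. Moreover,

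$$Z_n:=n(\Omega_n-x)=\{w:\ n(s_k-2)\le\tilde b_k'w\le ns_k,\ k<n\}.$$

In particular, $Z_n$ is independent of $x$.

*Lemma 1:* There is a constant $\kappa$, depending on the design, such that

$$\Pr(\operatorname{rad}Z_n>t)\le\kappa e^{-\min(t,n)/\kappa},\qquad \Pr(\operatorname{rad}Z>t)\le\kappa e^{-t/\kappa}.$$

Also, $Z_n\to Z$ in total variation.

*Proof:* By compactness, there are finitely many sets $U_i$ covering the unit sphere, sets $S_i\subset\mathbb R^r$, and $\gamma>0$ such that $\Pr(b_1\in S_i)\ge\gamma$ and $b'u\ge\gamma$ for all $b\in S_i$, $u\in U_i$. Suppose $Z_n$ contains a point of norm greater than $t$ with direction in $U_i$. Then no $k<n$ has both $\tilde b_k\in S_i$ and $ns_k\le\gamma t$. This has probability at most $e^{-\gamma\min(\gamma t,n)}$. The same argument applies to $Z$.

Now fix $T$. Since $E\|a\|<\infty$, we have $T\max_{k<n}\|a_k\|\le n$ with probability tending to one. On that event, $Z_n\cap T\mathbb B$ is determined by the pairs $(\tilde b_k,ns_k)$ with $ns_k\le T\|\tilde b_k\|$. These form a binomial point process. Its intensity measure increases to that of the pairs $(b_j,t_j)$ with $t_j\le T\|b_j\|$, which has finite mass $TE\|a\|$. Poisson approximation gives $Z_n\cap T\mathbb B\to Z\cap T\mathbb B$ in total variation. Letting $T\to\infty$ and using the tail bounds completes the proof. □

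Only finitely many hyperplanes of (4) meet any ball, so $Z$ is a polytope with $0$ in its interior.

We will often use the following consequence of Lemma 1. Suppose $|f(K)|$ is bounded by a polynomial in $\operatorname{rad}K$. Suppose $\Pr(G_n)\to1$ and $\operatorname{rad}Z_n\le Ln$ on $G_n$, for a fixed $L$. Then uniform integrability gives

$$E[f(Z_n);G_n]\to Ef(Z). \tag{10}$$

The convergence is uniform over all $f$ obeying the same polynomial bound.

*Lemma 2:* Given the first $n$ samples, let $x_n^*$ be uniform on $\Omega_n$ when that set is bounded. The laws of (data, $x$) and (data, $x_n^*$) differ by $o(1)$ in total variation. For every estimator and every invertible matrix $D$,

$$\liminf_n n^2E\|w_n\|^2\ge\operatorname{tr}\Sigma,\qquad \liminf_n nE\|Dw_n\|\ge\tfrac12E\|Dm(Z)\|. \tag{11}$$

*Proof:* The posterior density is proportional to the prior density restricted to $\Omega_n$. Almost surely, the prior density is positive and continuous at $x$, and $\operatorname{diam}\Omega_n\to0$. This proves the first claim.

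For (11), project $\hat x_n$ onto $\Omega_n$ in the norm concerned, which cannot increase the error. Then restrict to the observable event $n\operatorname{diam}\Omega_n\le T$. The normalized losses are now bounded, so we may exchange $x$ and $x_n^*$ at a cost of $o(1)$.

For $x_n^*$, the centroid minimizes the conditional squared error. By Jensen's inequality and the triangle inequality, it also minimizes the conditional expectation of any norm of the error to within a factor of two. Exchange $x_n^*$ and $x$ again, and note that $n(m(\Omega_n)-x)=m(Z_n)$. Letting $n\to\infty$ and then $T\to\infty$ gives (11). □

To attain $\operatorname{tr}\Sigma$, output $m(\Omega_n)$ if $\operatorname{diam}\Omega_n\le1$, and otherwise the point of $\Omega_n$ nearest the origin. The second case has exponentially small probability and error at most $\|x\|$. Thus (10) proves the proposition.

## APPENDIX B
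## PROOF OF THEOREM 1

In the next two lemmas, $a_0,\ldots,a_{n-1}$ are fixed and span $\mathbb R^r$. Define

$$H=\sum_{k<n}\frac{a_ka_k'}{s_k^2},\qquad Y=\{w:\ |a_k'w|\le s_k,\ k<n\}=(\Omega_n-x)\cap(x-\Omega_n).$$

The matrix $H$ defines the Dikin ellipsoid of the constraints nearest to $x$. It depends only on the magnitudes of the errors and not on their signs. This leads to an inequality of Cramér–Rao type.

*Lemma 3:* Let $\psi=v'(m(\Omega_n)-x)$. Then $E\psi^2\ge\frac14E\,v'H^{-1}v$.

*Proof:* Let $G$ be the matrix with rows $a_k'$. Regard $\psi$ and $F=H^{-1}v$ as functions of $e\in(-1,1)^n$. We have $\psi(e+Gw)=\psi(e)+v'w$. Also,

$$\sum_k\frac{(a_k'F)^2}{s_k^2}=v'H^{-1}v\le v'(G'G)^{-1}v. \tag{12}$$

The field $F$ is bounded and locally Lipschitz. Its divergence along the slice $w\mapsto e+Gw$ is, almost everywhere,

$$d=\sum_ka_k'\frac{\partial F}{\partial e_k}=-2\sum_k\operatorname{sgn}(e_k)\,\tau_k\,\frac{a_k'F}{s_k},\qquad \tau_k=\frac{a_k'H^{-1}a_k}{s_k^2}\in[0,1].$$

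By (12), $d$ is bounded.

Apply the divergence theorem to $\psi F$ on the part of a slice where every $s_k\ge\eta$. On a facet $s_k=\eta$, the normal component of $F$ is $O(\eta)$ by (12). The boundary term therefore vanishes as $\eta\to0$. Integrating over the slices gives

$$E\,v'H^{-1}v=E\,v'F=-E\,\psi d.$$

Given the $s_k$, the signs of the $e_k$ are independent and fair. Hence (12) gives $Ed^2\le4E\,v'H^{-1}v$. The lemma follows from the Cauchy–Schwarz inequality. □

*Lemma 4:* $E\,h_Y(v)\le(2r\,E\,v'H^{-1}v)^{1/2}$.

*Proof:* Fix a closed ball that contains $Y$ for every noise vector. Order points by $v'w$, breaking ties lexicographically. Let $w^*$ be the greatest point of $Y$. Let $w^{(k)}$ be the greatest point of the ball that satisfies every constraint of $Y$ except possibly the $k$th.

At most $r$ indices have $w^{(k)}\ne w^*$. Otherwise, apply Radon's theorem to $w^*$ and $r+1$ such points. One part of the Radon partition omits $w^*$, so the Radon point is greater than $w^*$. For each $k$, one of the parts consists of points satisfying constraint $k$. The Radon point therefore lies in $Y$, a contradiction.

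Put $\alpha_k=|a_k'w^{(k)}|$, which is independent of $s_k$. We have $w^{(k)}=w^*$ exactly when $s_k\ge\alpha_k$. Thus

$$w^{*\prime}Hw^*\le\sum_k\Big(\mathbf 1\{s_k<\alpha_k\}+\frac{\alpha_k^2}{s_k^2}\mathbf 1\{s_k\ge\alpha_k\}\Big).$$

Given $\alpha_k$, the second term has mean $\alpha_k(1-\alpha_k)_+$, which is at most the mean of the first. Hence $E\,w^{*\prime}Hw^*\le2r$. Finally,

$$h_Y(v)=v'w^*\le(v'H^{-1}v)^{1/2}(w^{*\prime}Hw^*)^{1/2},$$

and the Cauchy–Schwarz inequality finishes the proof. □

*Lemma 5:* The variables $h_Z(v)$ and $2h_{Z\cap(-Z)}(v)$ have the same law.

*Proof:* Let $K$ be compact and convex with $0\in K$, and let $L^\pm=\{w:\pm b'w\le t\}$ with $t>0$. The two half-spaces cover $\mathbb R^r$, and a segment from $L^+$ to $L^-$ meets $L^+\cap L^-$. Consequently,

$$\max_\pm h_{K\cap L^\pm}(v)=h_K(v),\qquad \min_\pm h_{K\cap L^\pm}(v)=h_{K\cap L^+\cap L^-}(v).$$

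So intersecting $K$ with a fairly chosen one of $L^\pm$ gives the same law of $h(v)$ as intersecting it with both or with neither, according to a fair coin.

Make this replacement in (4) for $j=1,2,\ldots$ in turn, conditioning each time on the other constraints. These constraints define a bounded set, by the argument of Lemma 1. The law of $h(v)$ never changes. Almost surely, the polytopes eventually coincide with the intersection of the retained slabs, since that set is bounded and only finitely many hyperplanes meet any ball. The retained slabs arrive at rate $1/2$, so their intersection has the law of $2(Z\cap(-Z))$. □

Now let the $a_k$ be random, and put $\gamma=\frac12\min_{\|w\|=1}E|a'w|$. Let $G_n$ be the event that $\sum_{k<n}|a_k'w|\ge\gamma n\|w\|$ for all $w$. By the uniform law of large numbers, $\Pr(G_n)\to1$. On $G_n$ we have $\operatorname{rad}Z_n\le2n/\gamma$. Lemmas 3 and 4 give

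$$E\big[h_{Z_n\cap(-Z_n)}(v);G_n\big]\le\Big(8r\,E\big[(v'm(Z_n))^2;G_n\big]\Big)^{1/2}.$$

By (10) and Lemma 5, $Eh_Z(v)\le N(v)$. In particular, $\Sigma$ is positive definite.

For the second moment, note that $Z$ has the law of the intersection of $l$ independent copies of $lZ$. By Markov's inequality, $\Pr(h_Z(v)>2lN(v))\le2^{-l}$. Therefore

$$Eh_Z(v)^2\le4N(v)^2\sum_{l\ge0}(2l+1)2^{-l}=24N(v)^2.$$

## APPENDIX C
## PROOF OF THEOREM 2

The sets $\tilde P_j=2^j(P_j-x)$ and $\tilde T_j=2^j(T_j-x)$ have the law of $Z_{2^j}$. They are independent of each other, of the other stages, and of $x$.

Let $m^\perp(K)$ be the component of $m(K)$ orthogonal to $q$. The normalized error of the candidate is $W_j=2^j(p_j-x)=W(\tilde P_j)$, where

$$W(K)=m^\perp(K)+(h_K(q)+\beta)\,q.$$

Expectations involving $W_j$ are restricted to the event that the candidate is formed. Since $0\in\tilde P_j$, we have $\|W_j\|\ge\beta$.

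Write $W=W(Z)$. We have $\operatorname{tr}\Sigma\le\beta^2$ and $N(q)^2\le32\operatorname{tr}\Sigma$. Theorem 1 then gives $E(h_Z(q)+\beta)^2\le C\beta^2$. As $q$ is an eigenvector of $\Sigma$,

$$E\|W\|^2\le C\beta^2,\qquad EN(W)^2\le32r\operatorname{tr}\Sigma^2+CN(q)^2\beta^2\le C\beta^4. \tag{13}$$

For $u\ne0$, define $\rho(u)=\beta+N(u)/\|u\|$. This function is bounded and invariant under scaling. Choose $\Delta$ with $\|x\|\le\Delta$ surely. By monotonicity, the error of the estimate never exceeds $\Delta$.

*Lemma 6:* For all large $j$ and all $0<\|u\|\le2^j\Delta$, the probability that stage $j$ fails to replace the estimate $x+2^{-j}u$ is at most $C\rho(u)/\|u\|$.

*Proof:* By Lemma 1, the probability that no candidate is formed is at most $\beta/(2^j\Delta)\le\beta/\|u\|$ for large $j$.

Test (6) is equivalent to $\|W_j\|^2+2h_{\tilde T_j}(u-W_j)\le\|u\|^2$. It can fail only if

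$$\|W_j\|^2+2h_{\tilde T_j}(-W_j)+2h_{\tilde T_j}(u)>\|u\|^2. \tag{14}$$

By Theorem 1 and the uniformity in (10), for large $j$ we have

$$E[h_{\tilde T_j}(v);\operatorname{diam}T_j\le1]\le2N(v)\qquad\text{for all }v.$$

Using independence, (10), and (13), the left side of (14) has mean at most $C\beta^2+4N(u)$. Markov's inequality proves the lemma when $\|u\|\ge\beta$. When $\|u\|<\beta$, the bound is trivial. □

Let $u_j$ be $2^j$ times the error after stage $j$. We split $E\|u_j\|^2$ according to the last accepted candidate. If it is $p_{j-d}$, then $u_j=2^dW_{j-d}$. By (10), the cases $d\le2$ contribute at most $CE\|W\|^2+o(1)$.

If $d\ge3$, this candidate has survived stages $j-2$, $j-1$, and $j$. These stages are independent of it and of each other. By Lemma 6, the contribution is at most $C\,Eg(2^dW_{j-d})$, where

$$g(u)=\min\{\|u\|^2,\ \rho(u)^3/\|u\|\},\qquad g(0)=0.$$

Likewise, the case that no candidate has been accepted contributes at most $C\,Eg(-2^jx)$. This tends to zero, because $g$ is bounded and vanishes at infinity.

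Since $\|W_i\|\ge\beta$, we have $g(2^dW_i)\le2^{-d}\sup\rho^3/\beta$ for every $i$. We may therefore pass to the limit term by term in the sum over $d$. Summing two geometric series gives $\sum_dg(2^dW)\le4\rho(W)^2$. Hence

$$\limsup_jE\|u_j\|^2\le CE\|W\|^2+CE\rho(W)^2\le C\beta^2+C\,\frac{EN(W)^2}{\beta^2}\le C\beta^2 .$$

The estimate held after stage $j$ is used only at times $n<2^{j+3}$. Thus $R(\hat x)\le C\beta^2$. The second inequality of the theorem is $\|\Sigma\|_F\le\operatorname{tr}\Sigma$.

## APPENDIX D
## PROOF OF THEOREM 3

The hyperplane process in (4) depends on the design only through the even measure $S\mapsto E[\|b_1\|;\,b_1/\|b_1\|\in S]$ on the sphere. An even measure is determined by its cosine transform [14], which here is $w\mapsto E|a'w|$.

Put $D=A^{-1}$, with eigenvalues $d_1\ge\cdots\ge d_r$. It follows that $Z$ has the law of $DZ^\circ$, where $Z^\circ$ is defined by (4) with $b_j=\sqrt{\pi/2}\,g_j$ and $g_j$ standard Gaussian. The law of $Z^\circ$ is rotation invariant.

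*Lemma 7:* There are absolute constants $C_0\ge1$ and $0<c_1<1$ with the following properties.

a) $\Pr(\operatorname{rad}Z^\circ>t)\le Ce^{-ct}$ for $t\ge C_0r$.

b) $Eh_{Z^\circ}(u)\ge r/20$ for every unit vector $u$.

c) Let $V$ be a fixed subspace of dimension at most $c_1r$. With probability at least $1-Ce^{-cr}$, both $\operatorname{rad}Z^\circ\le C_0r$ and $h_{Z^\circ}(u)\ge r\|u\|/20$ for all $u\in V$.

*Proof:* a) Let $l\ge100r$ be an integer, and put $f=\min_{\|u\|=1}\sum_{j\le l}(g_j'u)_+$. Symmetrization and the contraction principle [15, Ch. 4] give

$$Ef\ge l/\sqrt{2\pi}-2\sqrt{lr}\ge0.19\,l.$$

The function $f$ is $\sqrt l$-Lipschitz in the Gaussian vectors. So, except with probability $2e^{-cl}$, we have $f\ge l/10$ and $t_l\le2l$. Every $w\in Z^\circ$ satisfies $\|w\|f\le l\,t_l$, and hence $\|w\|\le20l$ on this event.

b) We use the following fact [14, Secs. 10.3, 10.4]. Suppose that a stationary Poisson hyperplane process hits each segment $[0,w]$ an average of $2h_\Pi(w)$ times, where $\Pi$ is a symmetric convex body. Then the reciprocal of the volume of the cell containing the origin has mean $\operatorname{vol}\Pi$. Here the mean number of hits is $\|w\|/2$, so $\Pi=\mathbb B/4$.

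Let $M$ be the average of $h_{Z^\circ}$ over the unit sphere. Urysohn's inequality states that $\operatorname{vol}Z^\circ\le M^r\operatorname{vol}\mathbb B$. Since $\operatorname{vol}\mathbb B\le(2\pi e/r)^{r/2}$, Markov's inequality gives

$$\Pr(M\le r/10)\le(\operatorname{vol}\mathbb B)^2(r/40)^r\le(\pi e/20)^r\le2^{-r}. \tag{15}$$

By rotation invariance, $Eh_{Z^\circ}(u)=EM\ge r/20$.

c) Condition on a cell with $M\ge r/10$ and radius at most $C_0r$, and apply an independent uniform rotation. The support function is $C_0r$-Lipschitz. By concentration on the sphere [13], its value at a fixed unit vector is at least $M-r/40$, except with probability $Ce^{-cr}$.

The unit sphere of $V$ has a $1/(40C_0)$-net with at most $(120C_0)^{c_1r}$ points. For $c_1$ small, a union bound applies to this net. The Lipschitz bound then gives $h\ge M-r/20\ge r/20$ on the whole unit sphere of $V$. Part a) and (15) remove the conditioning. □

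By rotation invariance, $\Sigma=\sigma^2D^2$ with $\sigma^2=E\|m(Z^\circ)\|^2/r$. Part a) gives $\sigma^2\le Cr$. Part b) and Theorem 1 give $\sigma^2\ge cr$. This proves the first assertion of the theorem.

Next, let $X=\|D^2m(Z^\circ)\|$, which has the law of $\|Dm(Z)\|$. We have $EX^2\ge cr\|D^2\|_F^2$. Part a) and rotation invariance give $EX^4\le Cr^2\|D^2\|_F^4$. By Hölder's inequality,

$$r\,E\|Dm(Z)\|\ge c\,r^{3/2}\|D^2\|_F\ge c\sqrt r\,\|\Sigma\|_F. \tag{16}$$

An estimator chooses its moves after seeing the data. We therefore need a lower bound on the support function that holds in all directions at once. For a convex set $K$ containing the origin, define

$$\bar K=K\cap C_0rD\mathbb B,\qquad \chi(K)=\sup_{\|v\|\le1}\Big[\frac r{20}\|Dv\|-h_{\bar K}(v)\Big].$$

Then $0\le\chi(K)\le rd_1/20$.

*Lemma 8:* $E\chi(Z)^2\le C\operatorname{tr}\Sigma$.

*Proof:* Let $k=\lfloor c_1r\rfloor$, and let $V$ be spanned by the first $k$ eigenvectors of $D$. For $\|v\|\le1$, the component of $Dv$ orthogonal to $V$ has norm at most $d_{k+1}$. On the event in Lemma 7c), we have $\bar Z=Z$, and subadditivity gives

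$$h_Z(v)=h_{Z^\circ}(Dv)\ge\frac r{20}\|Dv\|-Crd_{k+1}.$$

Since $d_{k+1}^2\le\|D\|_F^2/(c_1r)$,

$$E\chi(Z)^2\le Cr\|D\|_F^2+Ce^{-cr}r^2d_1^2\le Cr\|D\|_F^2\le C\operatorname{tr}\Sigma .\qquad\square$$

A monotone estimator satisfies (8) with $\epsilon=0$, so it suffices to prove (9). We may assume that $R=R(\hat x)$ is finite.

Fix $\theta\in(0,1]$. For $\zeta\in\bar Z_{2n}$, the point $z=x+\theta\zeta/(2n)$ lies in $\Omega_{2n}$. Expanding (8) at this point gives

$$\frac\theta n\,\zeta'(w_n-w_{2n})\le\|w_n\|^2+\epsilon\Big\|w_n-\frac{\theta\zeta}{2n}\Big\|^2\le3\|w_n\|^2+\frac{\epsilon\theta^2(C_0rd_1)^2}{2n^2}.$$

Taking $z=x$ in (8) shows that $\|w_n-w_{2n}\|\le3\|w_n\|$. Maximize over $\zeta$, multiply by $n^2$, and use the definition of $\chi$:

$$\frac{\theta r}{20}\,n\|D(w_n-w_{2n})\|\le3n^2\|w_n\|^2+3\chi(Z_{2n})\,n\|w_n\|+C\epsilon\theta^2r^2d_1^2.$$

Put $U_n=nE\|Dw_n\|$. Taking expectations, we obtain

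$$\frac{\theta r}{20}\Big(U_n-\frac{U_{2n}}2\Big)\le5n^2E\|w_n\|^2+2E\chi(Z_{2n})^2+C\epsilon\theta^2r^2d_1^2.$$

The number $U=\limsup U_n$ is finite because $R$ is finite. Since $\chi$ is bounded, Lemmas 1 and 8 give

$$\frac{\theta r}{40}\,U\le5R+C\operatorname{tr}\Sigma+C\epsilon\theta^2r\|\Sigma\|_{\rm op}.$$

By (11), $\operatorname{tr}\Sigma\le R$. By (11) and (16), $rU\ge c\sqrt r\,\|\Sigma\|_F$. Hence, for absolute constants $c_2$ and $C_2$,

$$R\ge c_2\theta\sqrt r\,\|\Sigma\|_F-C_2\epsilon\theta^2r\|\Sigma\|_{\rm op}.$$

The choice $\theta=\min\{1,\ c_2\|\Sigma\|_F/(2C_2\epsilon\sqrt r\,\|\Sigma\|_{\rm op})\}$ proves (9).

## APPENDIX E
## PROOF OF THEOREM 4

The projection estimator, started at $0$, satisfies $n\|w_n\|\le\min\{\operatorname{rad}Z_n,\ n\|x\|\}$. Let $v_1,\ldots,v_r$ be an orthonormal basis. By Lemma 1 and Theorem 1,

$$R(\hat x)\le E(\operatorname{rad}Z)^2\le\sum_iE\big[h_Z(v_i)^2+h_Z(-v_i)^2\big]\le Cr\operatorname{tr}\Sigma .$$

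For the converse, (11) allows us to assume that $r$ exceeds any given absolute constant. Put

$$u=r^{-1/2}(1,\ldots,1)',\qquad D=uu'+r^{-2}(I-uu'),$$

and let $a$ be uniform on the columns of $D^{-1}$. These columns have equal norm. Each $Z_n$ is the image under $D$ of a product of intervals, and

$$Z=D\prod_{i=1}^r[-t_i^-,t_i^+],$$

where the $t_i^\pm$ are independent exponential variables of mean $2r$. Thus $\Sigma=2r^2D^2$ and $\operatorname{tr}\Sigma\le4r^2$. Also, $h_Z(\pm u)=r^{-1/2}\sum_it_i^\pm$ has mean $\ell=2r^{3/2}$ and variance $\ell^2/r$.

Call a cell *good* if both $h(u)$ and $h(-u)$ lie in $[0.95\ell,1.05\ell]$. By Chebyshev's inequality, $Z$ fails to be good with probability at most $800/r$. In a good cell, the component of any point orthogonal to $u$ has norm at most

$$r^{-2}\sum_i(t_i^++t_i^-)\le\tau\ell,\qquad \tau=2.1\,r^{-3/2}.$$

Let $J=\lceil\log(2r)/\log1.1\rceil$. For $0\le i\le J$, put

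$$n_i=\lfloor(5/4)^{i-J}n\rfloor,\qquad X_i=n_i\,u'w_{n_i}/\ell .$$

For large $n$, each ratio $n_{i+1}/n_i$ lies in $[1.2,1.3]$.

*Lemma 9:* Let the estimator be monotone and consistent. If $Z_{n_i}$ and $Z_{n_{i+1}}$ are good and $|X_i|\ge1/(4r)$, then $|X_{i+1}|\ge\min\{1.1|X_i|,\ 1/2\}$.

*Proof:* By symmetry, suppose $X_i>0$. Measure positions from $x$ in units of $\ell/n_{i+1}$. The old estimate has $u$-component $\xi\ge1.2X_i$. By consistency, $\xi\le1.3\cdot1.05=1.365$, and its orthogonal component has norm at most $1.3\tau$.

There is a point $z\in\Omega_{n_{i+1}}$ with $u$-component $t=\min\{\xi,0.95\}$, and its orthogonal component has norm at most $\tau$. By monotonicity, the new estimate is at least as close to $z$ as the old one. So $|X_{i+1}-t|\le\xi-t+2.3\tau$, and

$$X_{i+1}\ge2t-\xi-2.3\tau\ge\min\{1.2X_i,\ 0.535\}-2.3\tau.$$

For large $r$ we have $2.3\tau\le1/(40r)$, and the lemma follows. □

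It remains to show that $|X_0|$ is often at least $1/(4r)$. If $Z_{n_0}$ is good, then $\Omega_{n_0}$ is bounded and has width at least $1.9\ell/n_0$ along $u$. Condition on data with this property. Then $n_0u'x^*_{n_0}/\ell$ is a sum of $r$ independent uniform variables whose intervals have total length at least $1.9$. Its density is therefore at most $r/1.9$. By Lemma 2,

$$\Pr\big(|X_0|<1/(4r),\ Z_{n_0}\text{ good}\big)\le1/3.8+o(1).$$

If $|X_0|\ge1/(4r)$ and all $J+1$ cells are good, Lemma 9 gives $|X_J|\ge1/2$. Hence, for large $r$,

$$\liminf_{n\to\infty}\Pr(|X_J|\ge1/2)\ge1-\frac1{3.8}-\frac{800(J+1)}r\ge\frac12 .$$

Since $n_J=n$, we conclude that

$$\liminf_{n\to\infty}n^2E\|w_n\|^2\ge\frac{\ell^2}8=\frac{r^3}2\ge\frac r8\operatorname{tr}\Sigma .$$
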